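# Finite, Geometric, or Fourth Order: The Three Convergence Regimes of Lasserre's Bounds on Quadratic Optimization over Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the behavior of Lasserre's semidefinite hierarchy on the problem of minimizing a quadratic function over a polytope described by linear constraints. This class includes standard quadratic optimization. For each fixed instance, the error at level $r$ either vanishes for large $r$, or is $e^{-\Theta(r)}$, or is $\Theta(r^{-4})$, with constants that depend on the instance. The third regime occurs exactly when the objective is nonconvex on a face exposed by its gradient at some minimizer. Otherwise, convergence is finite if the gradient takes finitely many values on the optimal set, and geometric if it does not. We do not assume that the minimizers are isolated, that strict complementarity holds, or that the polytope is simple. As applications, we determine the regime of the Motzkin–Straus program of every graph, and we show that deciding finite convergence for rational quadratic programs over polytopes is $\mathrm{P}^{\mathrm{NP}}$-complete.

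**Key words:** Standard quadratic optimization, copositive matrices, Lasserre hierarchy, finite convergence, convergence rate.

**AMS Subject Classifications:** 90C20, 90C22, 90C23, 90C26.

## 1 Introduction

We consider the problem

$$\text{(QP)}\qquad \nu:=\min_{x\in K}x^TQx,\qquad K:=\Delta_n\cap V, \tag{1}$$

where $Q$ is a real symmetric matrix, $\Delta_n$ is the unit simplex, and $V\subseteq\mathbb R^n$ is a linear subspace containing a strictly positive vector. The choice $V=\mathbb R^n$ gives the standard quadratic optimization problem. Every quadratic program over a polytope takes the form (1) after an affine change of variables.

Since (QP) is NP-hard, it is often approached through a hierarchy of tractable lower bounds converging to $\nu$. One then wants to know which instances are solved at a finite level, and what happens on the others. For standard quadratic optimization and the linear programming hierarchy of [3, 5], Sağol and Yıldırım [20] described the finitely convergent instances completely. Their description shows how restrictive these polyhedral bounds are: finite convergence requires a vertex of the simplex to be optimal.

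Lasserre's semidefinite hierarchy [12] does not have this limitation. Nie [17] proved that it converges finitely if linear independence of the active constraints, strict complementarity, and the second order sufficient condition hold at every minimizer. These conditions force the optimal set to be finite. They fail on many structured instances, including the stable set formulation of any graph with a critical edge. Laurent and Vargas [13, 14] found standard quadratic programs without finite convergence. Vargas [25] characterized finite convergence for the stable set formulation and showed that deciding it is NP-hard. To our knowledge, the literature contains no necessary and sufficient condition for general $Q$, even when $V=\mathbb R^n$.

We give such a condition, and we also determine the order of the error on every instance that violates it. For a minimizer $u$, let

$$F(u):=\operatorname*{argmin}_{x\in K}\,x^TQu$$

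be the face of $K$ exposed by the gradient at $u$. Consider the following conditions.

* **(C)** For every minimizer $u$, the objective is convex on $F(u)$.
* **(G)** The gradient of the objective, taken within the affine hull of $K$, has finitely many values on the optimal set.

Our main result, Theorem 6.1, states that the error $\varepsilon_r$ of Lasserre's bound at level $r$ behaves as follows on each fixed instance.

| Instance | Error as $r\to\infty$ |
|---|---|
| (C) and (G) hold | $\varepsilon_r=0$ for large $r$ |
| (C) holds and (G) fails | $\varepsilon_r=e^{-\Theta(r)}$ |
| (C) fails | $\varepsilon_r=\Theta(r^{-4})$ |

There are thus exactly two obstructions to finite convergence, and they can be told apart by their speed. Failure of (C) is a local obstruction at a minimizer. Failure of (G) forces a multiplier to be negative at a point outside the feasible region, which costs only an exponentially small error. No intermediate rate is possible. All constants depend on the instance, and we make no claim about their growth with $n$.

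Section 2 defines the hierarchy and reviews earlier work. Section 3 studies the objective near its minimizers. Upper and lower bounds on the error are proved in Sections 4 and 5. Section 6 contains the classification and its applications, and Section 7 concludes.

### 1.1 Notation

We write $e$ for the vector of ones, $E=ee^T$, $[n]=\{1,\dots,n\}$, and $U=[0,1]^n$. The Euclidean norm is $|\cdot|$. For $Z\subseteq[n]$, $x_Z$ is the subvector indexed by $Z$, and $V_Z=\{x_Z:x\in V\}$. The affine hull of $K$ is $H=\{x\in V:e^Tx=1\}$, and the optimal set is $\Omega$. We put

$$M:=Q-\nu E,\qquad f(x):=x^TMx,\qquad \gamma_u(x):=2x^TMu\quad(x\in V). \tag{2}$$

Then $f\ge0$ on $V\cap\mathbb R^n_+$, and $\Omega$ is the zero set of $f$ in $K$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the instance, but never on the level or on a degree of approximation.

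## 2 The Semidefinite Hierarchy

### 2.1 Polytopes in Standard Form

Let a polytope be given, within its affine hull, by affine inequalities $g_1\ge0,\dots,g_n\ge0$ that hold strictly at some point. By boundedness and Stiemke's lemma, the $g_j$ can be multiplied by positive constants so that $\sum_jg_j=1$. The map $(g_1,\dots,g_n)$ is injective and carries the polytope onto a set $\Delta_n\cap V$. It turns the constraints into $x_j\ge0$ and preserves degrees. Every quadratic function on $H$ equals $x^TQx$ for some $Q$. Hence the form (1) entails no loss of generality.

### 2.2 Lasserre's Bounds

Let $\mathcal A$ be the ring of polynomial functions on $H$. Let $\Sigma_r$ consist of the sums of squares of elements of degree at most $r$. For $r\ge1$, define

$$\mathcal M_r:=\Sigma_r+\sum_{j=1}^nx_j\Sigma_{r-1},\qquad \mathcal M:=\bigcup_r\mathcal M_r.$$

Lasserre's bound at level $r$ is $\sup\{\lambda:x^TQx-\lambda\in\mathcal M_r\}$. Its error is therefore

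$$\varepsilon_r:=\inf\{\varepsilon>0:f+\varepsilon\in\mathcal M_r\}. \tag{3}$$

The set $\mathcal M$ is closed under addition and under multiplication by squares. On $H$ we have

$$x_j(1-x_j)=x_j(1-x_j)^2+\sum_{i\ne j}x_ix_j^2\in\mathcal M_2. \tag{4}$$

Thus $1-x_j^2=(1-x_j)+x_j(1-x_j)\in\mathcal M$, so $n-|x|^2\in\mathcal M$ and Putinar's theorem applies.

**Theorem 2.1** (Putinar [19]) *Every element of $\mathcal A$ that is strictly positive on $K$ belongs to $\mathcal M$.*

**Remark 1** If $g\in\mathcal M_k$, then $g\Sigma_r\subseteq\mathcal M_{r+k}$. Hence two finite lists of constraints that generate the same set $\mathcal M$ give hierarchies that dominate each other after a constant shift of the level. Our classification is therefore unchanged by adding a ball constraint that holds strictly on $K$. It is also unchanged if a box is described by $1-w_i^2\ge0$ instead of $1\pm w_i\ge0$. This observation does not cover the products $x_ix_j\ge0$, which need not lie in $\mathcal M$.

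### 2.3 Earlier Results and the Maximum Stable Set Problem

Sufficient conditions for a polynomial with zeros to lie in $\mathcal M$ are developed in [4, 15, 17, 22]. Our proof of finite convergence uses a principle from this theory, namely that it suffices to find a certificate modulo $f^2$ (see [22] and [15, Chapter 9]). We prove the version that we need.

Polynomial error bounds for general compact sets appear in [1]. On the hypercube, Baldi and Slot [2] obtained the bound $O(r^{-1})$ and a quartic example with error at least $cr^{-8}$. For stronger hierarchies that use products of constraints, such as Parrilo's [18], the rate $O(r^{-2})$ on the simplex follows from [7, 23]. Henrion and Safey El Din [10] showed that $r^{-2}$ is the tight rate for univariate problems with polynomial constraints.

For a graph $G$ with adjacency matrix $A_G$ and stability number $\alpha(G)$, Motzkin and Straus [16] proved

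$$\frac1{\alpha(G)}=\min_{x\in\Delta_n}x^T(I+A_G)x. \tag{5}$$

An edge is *critical* if deleting it increases $\alpha(G)$. Two vertices are *twins* if they have the same closed neighborhood. By [13, 25], Lasserre's hierarchy for (5) converges finitely if and only if no critical edge remains after twins are identified. The negative part of this result rests on the fact that a nonconstant affine function on a line is not a sum of squares. Section 5.1 gives a general and quantitative form of that argument.

## 3 Preliminaries

For $u\in\Omega$, first order optimality gives $\gamma_u\ge0$ on $K$, and

$$F(u)=\{x\in K:\gamma_u(x)=0\}.$$

Define

$$L(u):=\{j:x_j=0\text{ for all }x\in F(u)\},\qquad W(u):=\{x\in V:x_{L(u)}=0\}.$$

The first three lemmas use only that $f$ is a quadratic form that is nonnegative on $V\cap\mathbb R^n_+$ and vanishes at $u\in K$. We abbreviate $L=L(u)$ and $W=W(u)$.

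**Lemma 3.1** *There are numbers $\mu_j>0$ such that $\gamma_u(x)=\sum_{j\in L}\mu_jx_j$ on $V$. Moreover, $F(u)=K\cap W$, the face $F(u)$ spans $W$, and $f$ is convex on $F(u)$ if and only if $f\ge0$ on $W$.*

*Proof.* The form $\gamma_u$ is positive at the vertices of $K$ outside $F(u)$, and $\sum_{j\in L}x_j$ vanishes at the other vertices. Thus $\gamma_u-c\sum_{j\in L}x_j\ge0$ on $K$ for some $c>0$. By Farkas' lemma, $\gamma_u=\sum_j\mu_jx_j$ on $V$, with $\mu\ge0$ and $\mu_j\ge c$ for $j\in L$.

A relative interior point $z$ of $F(u)$ has $z_j>0$ for all $j\notin L$. Since $\gamma_u(z)=0$, we get $\mu_j=0$ for these $j$. Hence $F(u)=K\cap W$. All vectors of $W$ near $z$ are nonnegative, so $F(u)$ spans $W$.

Finally, $f(x)=f(x-(e^Tx)u)$ for $x\in W$. The vectors $x-(e^Tx)u$ form the direction space of $F(u)$, which gives the last assertion. □

**Lemma 3.2** *Let $g$ be a quadratic form on $V$ that vanishes on $W$. Then $g=\sum_{j\in L}x_jr_j$, where the linear forms $r_j$ vanish at every point of $W$ at which the differential of $g$ vanishes.*

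*Proof.* Choose $L'\subseteq L$ indexing a basis of the span of the forms $x_j|_V$, $j\in L$. Since this basis defines $W$, we can write $g=\sum_{j\in L'}x_jr_j$. Set the other $r_j$ equal to zero. The differential of $g$ at $w\in W$ is $\sum_{j\in L'}r_j(w)x_j$, and the assertion follows from linear independence. □

The next lemma splits off from $f$ a problem of the same kind in fewer variables.

**Lemma 3.3** *Let $Z=\{j:u_j=0\}$. On $V$ we have*

$$f(x)=\sigma(x)+\sum_{j\in L}x_jp_j(x)+q(x_Z), \tag{6}$$

*where $\sigma$ is a sum of squares of linear forms, each $p_j$ is a linear form with $p_j(u)>0$, and $q$ is a quadratic form that is nonnegative on $V_Z\cap\mathbb R^Z_+$.*

*Proof.* Since $L\subseteq Z$, the space $W_0=\{x\in V:x_Z=0\}$ lies in $W$. If $d\in W$ and $d_Z\ge0$, then $u+td\ge0$ for small $t>0$, and $f(u+td)=t^2f(d)$. Therefore

$$f(d)\ge0\quad\text{whenever }d\in W,\ d_Z\ge0. \tag{7}$$

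In particular, $f$ is positive semidefinite on $W_0$.

Suppose $w\in W_0$ and $f(w)=0$. Applying (7) to $d+sw$, for $d\in F(u)$ and all $s\in\mathbb R$, gives $d^TMw=0$. By Lemma 3.1, this holds for all $d\in W$. So, for $x\in W$, the functional $w\mapsto x^TMw$ on $W_0$ vanishes on the kernel of $f|_{W_0}$. Hence there is a linear map $\pi:W\to W_0$ with $(x-\pi x)^TMw=0$ for all $w\in W_0$. It follows that

$$f(x)=f(\pi x)+f(x-\pi x),\qquad f(x-\pi x)=\min_{w\in W_0}f(x+w)\qquad(x\in W).$$

The last expression depends only on $x_Z$. Write it as $q_0(x_Z)$, where $q_0$ is a quadratic form on $\mathbb R^Z$. By (7), $q_0\ge0$ on $W_Z\cap\mathbb R^Z_+$. Extend $\pi$ to a linear map $V\to W_0$ and put $\sigma=f\circ\pi$. Then $\sigma$ is positive semidefinite and $\sigma(u)=0$.

The cone $V_Z\cap\mathbb R^Z_+$ has finitely many generators. Separating those that vanish on $L$ from the others, we can write each of its points as $y=a+b$, with $a\in W_Z\cap\mathbb R^Z_+$, $b\ge0$, and $|b|\le C\sum_{j\in L}y_j$. Since $q_0(y)\ge q_0(a)-C|b||y|$, the form

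$$q(y):=q_0(y)+A\Big(\sum_{j\in L}y_j\Big)\Big(\sum_{i\in Z}y_i\Big)$$

is nonnegative on this cone for large $A$.

The form $f-\sigma-q(x_Z)-(e^Tx)\gamma_u(x)$ vanishes on $W$ and has zero differential at $u$. Lemmas 3.1 and 3.2 now give (6) with $p_j=\mu_je^Tx+r_j$ and $p_j(u)=\mu_j$. □

We close this section with the structure of the optimal set.

**Lemma 3.4**

*(i) $\Omega$ is the union, over the faces $\Phi$ of $K$, of the polytopes*

$$D_\Phi:=\{u\in\Phi:x^TMu=0\text{ for all }x\in\Phi\}.$$

*(ii) Condition (G) holds if and only if $u\mapsto\gamma_u$ is constant on every line segment in $\Omega$.*

*(iii) If (C) holds, the distinct sets $\Omega\cap F(u)$, $u\in\Omega$, partition $\Omega$ into finitely many polytopes. On each of them, $F(\cdot)$ is constant. Each is the intersection of $K$ with an affine subspace.*

*Proof.* (i) Clearly $D_\Phi\subseteq\Omega$. If $u\in\Omega$ lies in the relative interior of $\Phi$, then $\gamma_u$ is nonnegative on $\Phi$ and vanishes at $u$. So it vanishes on $\Phi$.

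(ii) The gradient is an affine function of $u$. By (i), it has finitely many values on $\Omega$ exactly when it is constant on every segment in $\Omega$. On $H$, the function $\gamma_u$ is the linearization of $f$ at $u$, and it vanishes on any such segment containing $u$. Along the segment, the gradient is therefore constant if and only if $\gamma_u$ is.

(iii) By Lemma 3.1, $f$ is positive semidefinite on $W(u)$. Its zeros there form a subspace, whose intersection with $K$ is $\Omega\cap F(u)$. If $v$ belongs to this intersection, then $\gamma_v=0$ on $W(u)$, so $F(u)\subseteq F(v)$. In particular, $u\in F(v)$. Exchanging $u$ and $v$ gives $F(u)=F(v)$. □

## 4 Upper Bounds on the Error

### 4.1 From Uniform Approximation to Certificates

We first show that a polynomial that is small on the cube $U$ can be certified to be small, at a level linear in its degree and with a loss independent of its degree. The first step of the proof, a certificate in terms of Chebyshev coefficients, is also used in [9].

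**Lemma 4.1** *Let $h\in\mathbb R[x]$ have degree at most $N\ge1$ in each variable, and let $|h|\le1$ on $U$. Then $9^n+h\in\mathcal M_{6nN+1}$.*

*Proof.* Let $T_k$ be the Chebyshev polynomials of $[0,1]$, and put $T_\alpha(x)=\prod_jT_{\alpha_j}(x_j)$. The polynomial $1-T_k(s)^2$ is $s(1-s)$ times a square. By (4) and the identities

$$1-T_\alpha^2=\sum_j\big(1-T_{\alpha_j}(x_j)^2\big)\prod_{i<j}T_{\alpha_i}(x_i)^2,\qquad 2(1\pm T_\alpha)=(1\pm T_\alpha)^2+1-T_\alpha^2,$$

we have $1\pm T_\alpha\in\mathcal M_{\deg T_\alpha+1}$. Let $\|w\|_1$ be the sum of the absolute values of the coefficients of $w$ in the basis $(T_\alpha)$. This norm is submultiplicative, and we have shown that

$$\|w\|_1-w\in\mathcal M_{\deg w+1}. \tag{8}$$

Let $\omega$ be the arcsine probability measure on $[0,1]$, and define

$$D(s,t)=1+2\sum_{k=1}^{3N}T_k(s)T_k(t),\qquad R(s,t)=\frac1N\sum_{k=1}^N\big(2T_k(s)T_k(t)-T_{2k}(t)\big).$$

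The kernel $D$ reproduces polynomials of degree at most $3N$. The kernel $R$ has degree $2N$ in $t$, and $R(s,s)=1$ because $2T_k^2-T_{2k}=1$. Put

$$a(x,y)=N^{-n/2}\prod_jD(x_j,y_j),\qquad b(x,y)=N^{n/2}\prod_jR(x_j,y_j).$$

Applying the reproducing property to $y\mapsto b(x,y)h(y)$ gives

$$h(x)=\int a(x,y)\,b(x,y)\,h(y)\,d\omega^n(y).$$

By orthogonality, $\|\int D^2d\omega(t)\|_1\le1+6N\le7N$. Also $R=\sum_{i=1}^{2N}c_i(s)T_i(t)$ with $\|c_i\|_1\le3/N$, so $\|\int R^2d\omega(t)\|_1\le9/N$. Thus $w=\frac12\int(a^2+b^2)\,d\omega^n(y)$ satisfies $\|w\|_1\le9^n$ and $\deg w\le6nN$. Finally,

$$w+h=\frac14\int\Big[(1+h(y))(a+b)^2+(1-h(y))(a-b)^2\Big]d\omega^n(y).$$

The right-hand side has a positive semidefinite Gram matrix, so it lies in $\Sigma_{3nN}$. Adding (8) completes the proof. □

**Corollary 4.1** *Let $g$ be a finite sum of terms $p^2$, $x_jp^2$, and $bp$, where each $p$ has degree at most $N\ge1$ in each variable and each $b$ is an affine function vanishing on $H$. If $|f-g|\le\eta$ on $U$, then $\varepsilon_r\le9^n\eta$ for $r\ge18nN+1$.*

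*Proof.* On $H$ we have $g\in\mathcal M_{nN+1}$. The polynomial $f-g$ has degree at most $3N$ in each variable, so Lemma 4.1 gives $9^n\eta+f-g\in\mathcal M_{18nN+1}$. □

### 4.2 Instances Satisfying (C)

We treat finite and geometric convergence together by working in two rings. Let $\mathcal O$ be the ring of functions on $U$ that extend real analytically to a neighborhood of $U$. Let $\widehat{\mathcal A}$ be its quotient by the ideal generated by affine equations of $H$. Let $\widehat{\mathcal M}$ consist of the finite sums of elements $\varphi^2$ and $x_j\varphi^2$ of $\widehat{\mathcal A}$. The natural map $\mathcal A\to\widehat{\mathcal A}$ sends $\mathcal M$ into $\widehat{\mathcal M}$.

Elements of $\widehat{\mathcal A}$ have well-defined values on $K=U\cap H$. An element that is positive on $K$ has a representative that is positive on $U$: add a large multiple of the sum of the squared equations of $H$. Such an element is therefore invertible and a square.

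**Proposition 4.1** *If (C) holds, then $f\in\widehat{\mathcal M}$. If (C) and (G) hold, then $f\in\mathcal M$.*

*Proof.* Let $(\mathcal R,\mathcal N)$ denote $(\widehat{\mathcal A},\widehat{\mathcal M})$ for the first assertion (the analytic case) and $(\mathcal A,\mathcal M)$ for the second (the polynomial case). In both cases, every element of $\mathcal R$ that is positive on $K$ lies in $\mathcal N$.

Let $\Omega_1,\dots,\Omega_m$ be the polytopes of Lemma 3.4(iii). For each $k$, choose affine equations of the affine hull of $\Omega_k$. Let $I_k$ be the ideal that they generate in $\mathcal R$, and let $\beta_k$ be the sum of their squares. The zero set of $\beta_k$ in $K$ is $\Omega_k$.

In Steps 1 and 2 we fix $k$, and $L$ and $W$ denote the common values of $L(u)$ and $W(u)$ on $\Omega_k$. Let $\pi$ be a linear projection of $V$ onto $W$. By Lemma 3.1, $\sigma=f\circ\pi$ is a sum of squares $\sum_i\ell_i^2$ of linear forms. Put $g=\sigma+\sum_{j\in L}x_j$, and note that

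$$\Omega_k=\{x\in K:x_L=0,\ \ell_i(x)=0\text{ for all }i\}. \tag{9}$$

*Step 1: $g-c\beta_k^2\in\mathcal M$ for some $c>0$.* Let

$$J=\{h\in\mathcal A:g-ch^2\in\mathcal M\text{ for some }c>0\}.$$

This set is closed under addition because $2h^2+2h'^2-(h+h')^2$ is a square. It is closed under multiplication by any $a\in\mathcal A$ because $C-a^2\in\mathcal M$ for large $C$. Thus $J$ is an ideal. It contains each $\ell_i$ and, by (4), each $x_j$ with $j\in L$.

Let $b$ be an affine function vanishing on $\Omega_k$. By (9) and Farkas' lemma, both $b$ and $-b$ lie in $\mathcal M+J$. So does

$$-b^2=\tfrac14b(1-b)^2+\tfrac14(-b)(1+b)^2.$$

Consequently, $\beta_k+h\in J$ for some $h\in\mathcal M$. Since $(\beta_k+h)^2-\beta_k^2=2\beta_kh+h^2\in\mathcal M$, we conclude that $\beta_k\in J$.

*Step 2: $f-cg\in\mathcal N+I_k^6$ for some $c>0$.* For $v\in\Omega_k$, the form $f-\sigma-(e^Tx)\gamma_v(x)$ vanishes on $W$. Its differential at $w\in\Omega_k$ is $\gamma_w-\gamma_v$. Lemmas 3.1 and 3.2 give

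$$f=\sigma+\sum_{j\in L}x_jp_j^v,$$

where the $p_j^v$ are linear, $p_j^v(v)>0$, and $p_j^v(w)=p_j^v(v)$ for all $w\in\Omega_k$ with $\gamma_w=\gamma_v$.

In the polynomial case, fix $v$ and put $p_j=p_j^v$. By Lemma 3.4(ii), $p_j$ is a positive constant modulo $I_k$. For small $c>0$, a truncated binomial series shows that $p_j-c$ is a square modulo $I_k^6$.

In the analytic case, cover $\Omega_k$ by finitely many of the open sets $\{x:p_j^v(x)>0\text{ for all }j\in L\}$. Approximate a subordinate partition of unity on $\Omega_k$ by polynomials $\psi_v$, adjusting one of them so that $\sum_v\psi_v=1$ identically. If the approximation is close enough, each $p_j=\sum_v\psi_vp_j^v$ is positive on $\Omega_k$. For small $c$ and large $A$, the function $p_j-c+A\beta_k^3$ is positive on $K$. So $p_j-c$ is again a square modulo $I_k^6$.

In both cases we may take $c\le1$, and the claim follows from

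$$f-cg=(1-c)\sigma+\sum_{j\in L}x_j(p_j-c).$$

*Step 3: combining the components.* The ideals $I_k$ are pairwise comaximal. In the analytic case, this holds because $\beta_k+\beta_l$ is invertible for $k\ne l$. In the polynomial case, $u\mapsto\gamma_u$ is constant on $\Omega_k$, hence on its affine hull. If two of these hulls met, the corresponding faces $F(u)$ would coincide, and so would the two polytopes. The hulls are therefore disjoint, and their equations generate the unit ideal.

Put $\beta=\prod_k\beta_k$ and $I=\prod_kI_k$. By Theorem 2.1, $C\beta_k^2-\beta^2\in\mathcal M$ for large $C$. Steps 1 and 2 thus give a common $c>0$ and elements $h_k\in\mathcal N$ such that $f-c\beta^2\equiv h_k$ modulo $I_k^6$. By the Chinese remainder theorem, there are $a_k\in\mathcal R$ congruent to $1$ modulo $I_k^6$ and to $0$ modulo $I_l^6$ for $l\ne k$. Then

$$\iota:=f-c\beta^2-\sum_ka_k^2h_k\in\bigcap_kI_k^6=I^6. \tag{10}$$

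*Step 4: removing the remainder.* The ideal $I$ has generators whose squares sum to $\beta$. So $\iota$ is a sum of terms $haa'$, where $h\in\mathcal R$ and each of $a,a'$ is a product of three generators. Both $\beta^3-a^2$ and $\beta^3-a'^2$ are sums of squares. Hence so is

$$haa'+\tfrac12(1+h^2)\beta^3=\tfrac12\big[(a+ha')^2+(\beta^3-a^2)+h^2(\beta^3-a'^2)\big].$$

By (10), $f\in\mathcal N+\beta^2(c-\tau\beta)$ for some $\tau\in\mathcal R$.

The function $c-\tau\beta$ is positive on $\Omega$, so $c-\tau\beta+Af^2$ is positive on $K$ for large $A$. It follows that $f+A\beta^2f^2\in\mathcal N$. Taking $A'>\max_KA\beta^2$, we obtain $f+A'f^2\in\mathcal N$.

Put $t=A'f$, so that $t+t^2\in\mathcal N$. Choose $T>\max_Kt$ and an integer $d>T/2$. The univariate polynomial

$$\lambda(s)=\frac{1-(1+s)(1-s/T)^{2d}}{s}$$

is positive on $[0,T]$. Indeed, $\lambda(0)=2d/T-1>0$, and $(1+s)(1-s/T)^{2d}\le e^{s(1-2d/T)}<1$ for $0<s\le T$. Therefore

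$$t=(1-t/T)^{2d}(t+t^2)+t^2\lambda(t)\in\mathcal N,$$

and so $f\in\mathcal N$. □

**Corollary 4.2** *If (C) holds, then $\varepsilon_r\le e^{-cr}$ for all large $r$.*

*Proof.* By Proposition 4.1, $f$ is, on $U$, a finite sum of terms $\varphi^2$, $x_j\varphi^2$, and $b\varphi$, where $\varphi\in\mathcal O$ and $b$ is affine and vanishes on $H$. The Chebyshev coefficients of a function in $\mathcal O$ decay geometrically. Truncating each $\varphi$ at degree $N$ in each variable changes the sum by at most $Ce^{-cN}$ on $U$. Now apply Corollary 4.1. □

### 4.3 Arbitrary Instances

Without (C), we construct a certificate whose terms have controlled singularities along coordinate faces. The method, which localizes, splits off squares, and reduces the number of variables, is modeled on the decomposition of Fefferman and Phong [8].

We substitute $x=t^2:=(t_1^2,\dots,t_n^2)$. For nonempty $Z\subseteq[n]$ and $d\in\{0,1,2\}$, let $\mathcal S(Z,d)$ consist of the functions $\varphi:\mathbb R^n\to\mathbb R$ that are even in each variable, vanish where $t_Z=0$, are smooth elsewhere, and satisfy

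$$|\partial^\alpha\varphi(t)|\le C_\alpha|t_Z|^{d-|\alpha|}\qquad(t_Z\ne0) \tag{11}$$

for every multi-index $\alpha$, where $|\alpha|$ denotes its order.

A function that is even in each variable, smooth away from the origin, zero at the origin, and positively homogeneous of degree $d$ belongs to $\mathcal S([n],d)$. Since $|t_Z|\le|t|$, multiplication by an element of $\mathcal S([n],0)$ preserves $\mathcal S(Z,d)$. Membership in $\mathcal S(Z,d)$ is also preserved when unused variables are added.

**Lemma 4.2** *Let $f$ be any quadratic form that is nonnegative on $V\cap\mathbb R^n_+$. Then $f(t^2)$ is a finite sum of terms of the following types, where $Z$ may vary from term to term:*

*(a) $\varphi^2$, with $\varphi\in\mathcal S(Z,2)$;*

*(b) $t_j^2\varphi^2$, with $\varphi\in\mathcal S(Z,1)$ and $j\in Z$;*

*(c) $b(t^2)\varphi$, with $\varphi\in\mathcal S(Z,2)$ and $b$ a linear form in $x_Z$ that vanishes on $V$.*

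*Proof.* We use induction on $n$, starting from the empty sum for $n=0$. Near each $u\in\Delta_n$ we have one of three representations.

* If $u\notin V$, choose a linear form $b$ that vanishes on $V$ but not at $u$, and write $f=b\cdot(f/b)$.
* If $u\in V$ and $f(u)>0$, write $f=(\sqrt f)^2$.
* If $u\in V$ and $f(u)=0$, Lemma 3.3 gives
$$f=\sum_i\ell_i^2+\sum_{j\in L}x_j(\sqrt{p_j})^2+\sum_ib_i\ell_i'+q(x_Z).$$
Here $\ell_i,\ell_i',b_i$ are linear forms, the $b_i$ vanish on $V$, and $Z=\{j:u_j=0\}\ne[n]$.

Choose finitely many smooth functions $\bar\chi_k$ on $\Delta_n$ with $\sum_k\bar\chi_k^2=1$, each supported in a neighborhood on which one of these representations is smooth. Put $\chi_k(t)=\bar\chi_k(t^2/|t|^2)$ and $\chi_k(0)=0$. Then $\chi_k\in\mathcal S([n],0)$ and $f(t^2)=\sum_k\chi_k^2f(t^2)$.

Insert the corresponding representation into each summand. By homogeneity, all resulting terms other than $\chi_k^2q(t_Z^2)$ have the required types, with index set $[n]$. For the remaining terms, apply the induction hypothesis to $q$ and $V_Z$. A linear form in $x_Z$ that vanishes on $V_Z$ also vanishes on $V$, and multiplication by $\chi_k^2$ preserves each of the three types. □

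**Lemma 4.3** *Let $\varphi\in\mathcal S(Z,d)$ with $d\in\{1,2\}$. For every $N\ge1$ there is a polynomial $p$, of degree at most $N$ in each variable, such that*

$$|\varphi(t)-p(t^2)|\le CN^{-d}(1+N|t_Z|)^{-4}\qquad(t\in U). \tag{12}$$

*Proof.* Put $t_j=\sin\theta_j$, $\Psi(\theta)=\varphi(t)$, and $\rho(\theta)=|t_Z|$. The function $\rho$ is bounded and $1$-Lipschitz. By (11) and the chain rule, $|\partial^\alpha\Psi|\le C_\alpha\rho^{d-|\alpha|}$ wherever $\rho>0$.

Let $\kappa$ be a real Schwartz function, even in each variable, whose Fourier transform is supported in $[-1,1]^n$ and equals $1$ near the origin. It has integral $1$, and all its moments of positive order vanish. Define

$$\Psi_N(\theta)=\int_{\mathbb R^n}\Psi(\theta+z)\,N^n\kappa(Nz)\,dz.$$

This is a trigonometric polynomial with frequencies in $[-N,N]^n$. It is even and $\pi$-periodic in each variable. Hence $\Psi_N(\theta)=p(t^2)$ for a polynomial $p$ of the required degree.

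Fix $\theta$ and write $\rho=\rho(\theta)$. If $N\rho\le1$, the bound $|\Psi(\theta+z)|\le C(\rho+|z|)^d$ shows that $|\Psi(\theta)|$ and $|\Psi_N(\theta)|$ are at most $CN^{-d}$. This gives (12).

If $N\rho>1$, let $P$ be the Taylor polynomial of $\Psi$ at $\theta$ of degree $d+3$. We claim that

$$|\Psi(\theta+z)-P(z)|\le C\rho^{-4}|z|^{d+4}\quad\text{for all }z.$$

For $|z|\le\rho/2$, this is Taylor's theorem. For $|z|>\rho/2$, the right-hand side dominates both $|\Psi(\theta+z)|\le C|z|^d$ and the terms of $P$, which are at most $C\rho^{d-i}|z|^i$ with $i\le d+3$. Integrating against $N^n\kappa(Nz)$ gives $|\Psi_N(\theta)-\Psi(\theta)|\le C\rho^{-4}N^{-d-4}$, which again gives (12). □

**Proposition 4.2** *For every instance of (QP), $\varepsilon_r\le Cr^{-4}$ for all large $r$.*

*Proof.* In Lemma 4.2, replace each $\varphi$ by the polynomial from Lemma 4.3. With $\rho=|t_Z|$, we have $|\varphi|+|p|\le CN^{-d}(1+N\rho)^d$ on $U$. Terms of types (a), (b), and (c) therefore change by at most

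$$\frac{CN^{-4}}{(1+N\rho)^2},\qquad \frac{C\rho^2N^{-2}}{(1+N\rho)^3},\qquad \frac{C\rho^2N^{-2}}{(1+N\rho)^4},$$

respectively. Each of these is at most $CN^{-4}$. Since $t\mapsto t^2$ maps $U$ onto itself, Corollary 4.1 completes the proof. □

## 5 Lower Bounds on the Error

As in the work of Stengle [24] and of Baldi and Slot [2], our lower bounds come from extremal inequalities for polynomials. We use two of them (see [6]). Let $p$ have degree at most $N$.

* (Markov) If $|p|\le1$ on an interval of length $l$, then $|p'|\le2N^2/l$ on that interval.
* (Chebyshev) If $|p|\le1$ on $[-1,1]$, then $|p(s)|\le\exp\big(N\sqrt{2(|s|-1)}\big)$ for $|s|\ge1$.

These inequalities, and Lemma 5.1 below, extend to vectors of polynomials by taking inner products with unit vectors.

Throughout this section, we consider an arbitrary certificate on $H$,

$$f+\varepsilon=\sum_{j=0}^nx_j\sigma_j,\qquad \sigma_j=|h_j|^2,\qquad 0<\varepsilon\le1, \tag{13}$$

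where each $h_j$ is a vector of polynomials of degree at most $r$. By convention, the coordinate with index $0$ of every point equals $1$.

### 5.1 Failure of (G)

**Proposition 5.1** *If (G) fails, then $\varepsilon_r\ge e^{-Cr}$ for all $r\ge1$.*

*Proof.* By Lemma 3.4(ii), there is an affinely parametrized line $u(t)$ such that $u(t)\in\Omega$ for $t\in[0,1]$ and $\gamma_{u(t)}$ is not constant. After shortening the segment, we may assume that $P=\{j\ge0:u_j(t)>0\}$ is the same for all $t\in[0,1]$.

The strictly positive points of $K$ span $V$. For one such point $z$, the affine function $t\mapsto\gamma_{u(t)}(z)$ is therefore nonconstant. Fix $t^*\in\mathbb R$ at which it equals $-1$.

Differentiate (13) at $u(t)$ in the direction $z-u(t)$. Since $f(u(t))=0$ and $u_j(t)=0$ for all real $t$ and all $j\notin P$, we obtain

$$\gamma_{u(t)}(z)=\sum_{j\notin P}z_j\sigma_j(u(t))+R(t),$$

where $R(t)$ is the corresponding derivative of $\sum_{j\in P}x_j\sigma_j$. It is a polynomial of degree at most $2r+1$, and $R(t^*)\le-1$.

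By (13), every $|h_j|$ is at most $C$ on a fixed small ball around $z$ in $H$. The two extremal inequalities, applied along lines, bound $h_j$ and its first derivatives on $K$ by $e^{Cr}$. For $j\in P$ and $t\in[0,1]$, (13) also gives $|h_j(u(t))|\le C\sqrt\varepsilon$. Hence $|R|\le e^{Cr}\sqrt\varepsilon$ on $[0,1]$. One more application of Chebyshev's inequality yields $1\le|R(t^*)|\le e^{Cr}\sqrt\varepsilon$. □

### 5.2 Failure of (C)

When $\varepsilon=0$, comparing terms of lowest order at a minimizer shows that (13) implies (C). This kind of argument is classical (see [21]). The next lemma makes it quantitative.

**Lemma 5.1** *There is an absolute constant $C_0\ge1$ with the following property. Let $N\ge2$ and $0<\delta\le1/(C_0N^2)$. If $p$ has degree at most $N$ and $|p(t)|\le t$ on $[\delta,1]$, then*

$$|p(0)|\le C_0\delta,\qquad |p'(0)|\le C_0,\qquad |p(t)-p(0)-p'(0)t|\le C_0N^2t^2\quad(|t|\le N^{-2}).$$

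*In particular, $|p''(0)|\le2C_0N^2$.*

*Proof.* Write $p(t)=p(0)+tg(t)$. On $[N^{-2},1]$ we have $|g|\le1+N^2|p(0)|$. By Chebyshev's inequality, there is an absolute constant $C_1\ge1$ such that $|g|\le C_1(1+N^2|p(0)|)$ on $[-N^{-2},1]$. Take $C_0=4C_1$. Evaluating $p$ at $\delta$ gives

$$|p(0)|\le\delta+C_1\delta\big(1+N^2|p(0)|\big)\le2C_1\delta+\tfrac14|p(0)|.$$

Thus $|p(0)|\le C_0\delta\le N^{-2}$. Consequently $|g|\le2C_1$ on $[-N^{-2},1]$, and Markov's inequality gives $|g'|\le C_0N^2$ there. The assertions follow because $p'(0)=g(0)$. □

**Proposition 5.2** *If (C) fails, then $\varepsilon_r\ge cr^{-4}$ for all $r\ge1$.*

*Proof.* Choose $u\in\Omega$ such that $f$ is not convex on $F=F(u)$. Put

$$P=\{j\ge0:u_j>0\},\qquad J=[n]\setminus(P\cup L(u)).$$

Fix a closed ball $B$ of the affine hull of $F$ that lies in the relative interior of $F$. Then $v_j\ge c$ for all $v\in B$ and $j\in P\cup J$.

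Given (13), set $N=2r$, $\delta=\sqrt\varepsilon$, and $\eta=\delta N^2$. We must show that $\eta\ge c$, so we may assume $\eta\le1/C_0$.

Fix $v\in B$ and restrict all functions to the line $x(t)=u+t(v-u)$. The coordinates in $L(u)$ vanish on this line, and $\gamma_u(v)=0$. So (13) becomes

$$t^2f(v-u)+\delta^2=\sum_{j\in P}x_j(t)\,|h_j(t)|^2+t\sum_{j\in J}v_j\sigma_j(t). \tag{14}$$

On $[\delta,1]$, the left-hand side is at most $Ct^2$, and $x_j(t)\ge c$ for $j\in P$. On this interval we therefore have $|h_j(t)|\le Ct$ for $j\in P$ and $\sigma_j(t)\le Ct$ for $j\in J$. We now compare the coefficients of $t^2$ in (14).

For $j\in P$, Lemma 5.1 gives $|h_j(0)|\le C\delta$, $|h_j'(0)|\le C$, and $|h_j''(0)|\le CN^2$. The contribution of this index is

$$u_j|h_j'(0)|^2+u_j\,h_j(0)^Th_j''(0)+2(v_j-u_j)\,h_j(0)^Th_j'(0),$$

which differs from $u_j|h_j'(0)|^2$ by at most $C\eta$.

For $j\in J$, the contribution is $v_j\sigma_j'(0)$. Since $\sigma_j$ is nonnegative on the whole line, Lemma 5.1 gives

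$$0\le C\delta+\sigma_j'(0)t+CN^2t^2\qquad(|t|\le N^{-2}).$$

The values $t=\pm\sqrt\delta/N$ are admissible because $\eta\le1$. They give $|\sigma_j'(0)|\le C\sqrt\eta$.

Let $Dh_j(u)$ be the differential of $h_j$ at $u$, and put $S(d)=\sum_{j\in P}u_j|Dh_j(u)d|^2$. This is a positive semidefinite quadratic form on the direction space of $F$, and it does not depend on $v$. We have shown that

$$\max_{v\in B}|f(v-u)-S(v-u)|\le C\sqrt\eta.$$

The maximum of the absolute value over $B-u$ is a norm on the quadratic forms on this space. In that norm, $f$ has positive distance from the closed cone of positive semidefinite forms. Hence $\eta\ge c$, and $\varepsilon=\eta^2N^{-4}\ge cr^{-4}$. □

## 6 Description of the Three Regimes

### 6.1 The Classification

**Theorem 6.1** *For every instance of (QP) there are constants $c,C>0$, depending on the instance, such that the following statements hold for all sufficiently large $r$.*

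1. *If (C) and (G) hold, then $\varepsilon_r=0$, and in fact $f\in\mathcal M_r$.*
2. *If (C) holds and (G) fails, then $e^{-Cr}\le\varepsilon_r\le e^{-cr}$.*
3. *If (C) fails, then $cr^{-4}\le\varepsilon_r\le Cr^{-4}$.*

*In particular, Lasserre's hierarchy converges finitely if and only if (C) and (G) hold.*

*Proof.* The first statement is Proposition 4.1. The second follows from Corollary 4.2 and Proposition 5.1. The third follows from Propositions 4.2 and 5.2. □

For standard quadratic optimization, Lemmas 3.1 and 3.4 translate the two conditions into matrix terms.

**Corollary 6.1** *Let $V=\mathbb R^n$, and for $u\in\Omega$ let $T(u)=\{j:(Qu)_j=\nu\}$. Condition (C) holds if and only if the principal submatrix of $Q-\nu E$ indexed by $T(u)$ is positive semidefinite for every $u\in\Omega$. Condition (G) holds if and only if the set $\{Qu:u\in\Omega\}$ is finite. Together, these two properties characterize finite convergence.*

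**Example 6.1** All three regimes occur on the unit simplex. Each of the following instances has $\nu=0$.

* Let $f=x_1(x_3+x_4)+(x_1-x_2)^2$ on $\Delta_4$. The optimal set consists of the edge $x_1=x_2=0$ and the point $(\frac12,\frac12,0,0)$. The corresponding forms $\gamma_u$ are $x_1$ and $\frac12(x_3+x_4)$. On the faces that they expose, $f$ equals $x_2^2$ and $(x_1-x_2)^2$. Convergence is finite, although $f$ is nonconvex, the optimal set is infinite, and strict complementarity fails.
* Let $f=x_1(x_1+x_2+2x_3)$ on $\Delta_3$. Both $\Omega$ and every $F(u)$ equal the edge $x_1=0$, while $\gamma_u=(u_2+2u_3)x_1$ varies along it. The error is $e^{-\Theta(r)}$.
* Let $f=x_1x_2$ on $\Delta_3$. For $u=(0,0,1)$ we have $F(u)=\Delta_3$, so the error is $\Theta(r^{-4})$. Failure of finite convergence on this instance was observed in [14].

The linear programming bound is exact at level zero on the last two instances [20, Proposition 5.1]. Conversely, for $Q=I$ and $n\ge2$ it is never exact [20, Example 5.1], whereas (C) and (G) hold.

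**Remark 2** For $V=\mathbb R^n$, Parrilo's bound at level $2r-2$ is at least Lasserre's bound at level $r$ [14, Theorem 3.1]. By Proposition 4.2, Parrilo's hierarchy therefore has error $O(r^{-4})$ on every fixed standard quadratic program.

### 6.2 The Maximum Stable Set Problem

For a maximum stable set $S$ of a graph $G$, let $G_S$ be the subgraph induced by $S$ together with the vertices that have exactly one neighbor in $S$.

**Corollary 6.2** *For problem (5), the error is $\Theta(r^{-4})$ if some $G_S$ contains an induced path on three vertices. Otherwise, convergence is finite if every critical edge joins two twins, and the error is $e^{-\Theta(r)}$ if some critical edge does not.*

*Proof.* Write $\alpha=\alpha(G)$. By [13, Corollary 4.4], a point of $\Delta_n$ is optimal exactly when its support induces a disjoint union of $\alpha$ cliques, each of total weight $1/\alpha$. Thus $\Omega$ is a finite union of products of simplices. Their vertices are the uniform distributions $u^S$ on maximum stable sets.

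If $u\in\Omega$ is a convex combination of such points in which $u^S$ has positive weight, then $F(u)\subseteq F(u^S)$. So it suffices to check (C) at the points $u^S$. The set $T(u^S)$ is the vertex set of $G_S$.

If $G_S$ contains an induced path on three vertices, the corresponding submatrix of $I+A_G$ has the eigenvalue $1-\sqrt2$, and (C) fails. Otherwise, $G_S$ is a disjoint union of $\alpha$ cliques, and the corresponding submatrix of $I+A_G-E/\alpha$ is positive semidefinite by the Cauchy–Schwarz inequality.

Finally, $(I+A_G)u$ is constant on one of the products of simplices exactly when each of its cliques consists of twins. The edges occurring in these cliques are precisely the critical edges. Theorem 6.1 now gives the result. □

For example, the cycle on five vertices has error $\Theta(r^{-4})$. The tree with edges $12,23,34,35$ has the maximum stable sets $\{1,4,5\}$ and $\{2,4,5\}$. For both, $G_S$ consists of the critical edge $12$ and two isolated vertices. Since $1$ and $2$ are not twins, the error is $e^{-\Theta(r)}$.

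### 6.3 Recognizing Finite Convergence

Theorem 6.1 also determines the complexity of the decision problem studied in [25], for quadratic objectives over general polytopes.

**Corollary 6.3** *Deciding whether Lasserre's hierarchy converges finitely on an instance of (QP), given a rational matrix $Q$ and rational equations for $V$, is $\mathrm P^{\mathrm{NP}}$-complete.*

*Proof.* By [26], $\nu$ has polynomial encoding length and the question whether $\nu\le\lambda$ is in NP. So $\nu$ can be computed by binary search with an NP oracle. The vertices of the polytopes $D_\Phi$ also have polynomial encoding length.

If (C) fails at $u\in D_\Phi$, it fails at some vertex $v$ of $D_\Phi$, because $F(u)\subseteq F(v)$ whenever $v$ has positive weight in a convex combination representing $u$. If (G) fails, there are two vertices $u,v$ of some $D_\Phi$ with $\gamma_u(v)=0$ and $\gamma_u\ne\gamma_v$. Conversely, any two minimizers with these properties span a segment in $\Omega$ that violates (G). Given $\nu$, either witness can be verified in polynomial time by linear programming and linear algebra. One further oracle call thus decides finite convergence.

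For hardness, we use Krentel's theorem [11]: it is $\mathrm P^{\mathrm{NP}}$-complete to decide whether the lexicographically largest satisfying assignment of a Boolean formula ends in $1$. By adding a leading variable, we may assume that the formula is satisfiable. Introduce one variable for each gate. The satisfying assignments then correspond to the binary points of a polytope $P\subseteq[0,1]^m$ described by polynomially many inequalities. With powers of two as weights, the largest assignment is the unique binary minimizer $w^*$ of a linear function $a^Tw$. Let $w_k^*$ be the bit in question.

Put $g(w)=a^Tw+A\sum_iw_i(1-w_i)$. The vertices of $P$ have polynomial encoding length. Hence some computable $A>0$ of polynomial length makes $w^*$ the unique minimizer of the strictly concave function $g$ on $P$. Strict concavity gives $\nabla g(w^*)^T(w-w^*)>0$ for all other $w\in P$. Consider the problem

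$$\min\{g(w)+yz:\ w\in P,\ 0\le y\le w_k,\ 0\le z\le w_k\},$$

which can be put in the form (1) in polynomial time. The point $u=(w^*,0,0)$ is optimal, and $F(u)$ is the face on which $w=w^*$.

If $w_k^*=0$, then $\Omega=F(u)=\{u\}$ and convergence is finite. If $w_k^*=1$, then $F(u)$ is a square on which $yz$ is not convex, so (C) fails. Since $\mathrm P^{\mathrm{NP}}$ is closed under complementation, the proof is complete. □

## 7 Concluding Remarks

For a quadratic program over a polytope, the asymptotic behavior of Lasserre's hierarchy is determined by the gradients at the minimizers and by the faces that they expose. The hierarchy converges finitely exactly when the instance shares two properties of convex programs: the objective is convex on each of these faces, and the gradient is constant on each connected component of the optimal set. If only the second property fails, convergence is geometric. If the first fails, the error has order exactly $r^{-4}$.

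Three questions remain. Our proof gives no explicit bound on the first exact level in the finite regime. In the geometric regime, we have not shown that $\varepsilon_r^{1/r}$ converges, and the two exponents in Theorem 6.1 are not matched. Finally, the arguments rely on the optimal set being a finite union of polytopes on which the gradient is affine, so a classification for objectives of higher degree would need further ideas.

## References

[1] L. Baldi and B. Mourrain. On the effective Putinar's Positivstellensatz and moment approximation. *Mathematical Programming*, 200:71–103, 2023.

[2] L. Baldi and L. Slot. Degree bounds for Putinar's Positivstellensatz on the hypercube. *SIAM Journal on Applied Algebra and Geometry*, 8(1):1–25, 2024.

[3] I. M. Bomze and E. de Klerk. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *Journal of Global Optimization*, 24:163–185, 2002.

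[4] S. Burgdorf, C. Scheiderer, and M. Schweighofer. Pure states, nonnegative polynomials and sums of squares. *Commentarii Mathematici Helvetici*, 87:113–140, 2012.

[5] E. de Klerk and D. V. Pasechnik. Approximation of the stability number of a graph via copositive programming. *SIAM Journal on Optimization*, 12(4):875–892, 2002.

[6] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, Berlin, 1993.

[7] K. Fang and H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Mathematical Programming*, 190:331–360, 2021.

[8] C. Fefferman and D. H. Phong. On positivity of pseudo-differential operators. *Proceedings of the National Academy of Sciences USA*, 75(10):4673–4674, 1978.

[9] S. Gribling, E. de Klerk, and J. C. Vera. Revisiting the convergence rate of the Lasserre hierarchy for polynomial optimization over the hypercube. Preprint, 2025.

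[10] D. Henrion and M. Safey El Din. Convergence rate of the moment-SOS hierarchy for univariate polynomial optimization. arXiv:2609.20544, 2026.

[11] M. W. Krentel. The complexity of optimization problems. *Journal of Computer and System Sciences*, 36(3):490–509, 1988.

[12] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 11(3):796–817, 2001.

[13] M. Laurent and L. F. Vargas. Finite convergence of sum-of-squares hierarchies for the stability number of a graph. *SIAM Journal on Optimization*, 32(2):491–518, 2022.

[14] M. Laurent and L. F. Vargas. On the exactness of sum-of-squares approximations for the cone of $5\times5$ copositive matrices. *Linear Algebra and its Applications*, 651:26–50, 2022. arXiv:2205.05381.

[15] M. Marshall. *Positive Polynomials and Sums of Squares*. American Mathematical Society, Providence, 2008.

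[16] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.

[17] J. Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. *Mathematical Programming*, 146:97–121, 2014.

[18] P. A. Parrilo. *Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization*. PhD thesis, California Institute of Technology, 2000.

[19] M. Putinar. Positive polynomials on compact semi-algebraic sets. *Indiana University Mathematics Journal*, 42:969–984, 1993.

[20] G. Sağol and E. A. Yıldırım. Analysis of copositive optimization based linear programming bounds on standard quadratic optimization. Preprint, Koç University, April 2014.

[21] C. Scheiderer. Sums of squares of regular functions on real algebraic varieties. *Transactions of the American Mathematical Society*, 352:1039–1069, 2000.

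[22] C. Scheiderer. Distinguished representations of non-negative polynomials. *Journal of Algebra*, 289:558–573, 2005.

[23] L. Slot. Sum-of-squares hierarchies for polynomial optimization and the Christoffel–Darboux kernel. *SIAM Journal on Optimization*, 32(4):2612–2635, 2022.

[24] G. Stengle. Complexity estimates for the Schmüdgen Positivstellensatz. *Journal of Complexity*, 12(2):167–174, 1996.

[25] L. F. Vargas. On the hardness of deciding the finite convergence of Lasserre hierarchies. arXiv:2401.12613, 2024.

[26] S. Vavasis. Quadratic programming is in NP. *Information Processing Letters*, 36(2):73–77, 1990.
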